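# The worst-case local rate of the safeguarded hybrid three-term HS–PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid three-term conjugate gradient method HTHP has a safeguard with parameter $\mu$ in its denominator, which is used to prove global convergence. We ask what this safeguard does to the speed of the method. Consider unrestarted runs with exact line search that converge to a minimizer whose Hessian is positive definite with condition number at most $\kappa$, and let $0<\mu\le1/2$. For $\kappa\ge\mu^{-7/2}$, we prove that the asymptotic number of iterations per digit of accuracy is $\Theta(\mu\kappa)$ in the worst case over all $C^2$ functions and all dimensions. The safeguard therefore gains a factor of order $1/\mu$ over steepest descent and over the unsafeguarded method. Choosing $\mu$ of order $\kappa^{-2/7}$ gives $O(\kappa^{5/7})$, and no $\mu\in(0,1/2]$ improves on the order $\kappa^{2/3}$. The upper bounds also hold for sufficiently accurate strong Wolfe line searches.

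**Keywords:** conjugate gradient method; unconstrained optimization; safeguard; convergence rate; periodic orbit

**Mathematics Subject Classification:** 65K10, 90C52, 90C60

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A conjugate gradient (CG) method for the problem $\min f(x)$ generates the points
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots$$
We write $g_k=\nabla f(x_k)$ and $r_k=g_{k+1}-g_k$. The line search is *exact* if $\alpha_k$ minimizes $f$ along the ray. It is a *strong Wolfe* line search if, for fixed $0<\delta<\sigma<1$,
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.1}$$
We measure speed as follows.

**Definition 1.** *The time constant $T$ of a sequence $x_k\to x^*$ is given by $\limsup_k\|x_k-x^*\|^{1/k}=e^{-1/T}$.*

Near a minimizer with condition number $\kappa$, steepest descent has a worst-case time constant of order $\kappa$ [1]. Crowder and Wolfe [2] and Powell [12] showed that unrestarted CG can converge only linearly. Das Gupta et al. [3] bounded the rate of the Polak–Ribière–Polyak (PRP) method on strongly convex functions, and gave examples on which it does no better than steepest descent. Karimi and Vavasis [8] reached the order $\sqrt\kappa$ by mixing CG steps with the steps of an accelerated method. Many modifications of the PRP and Hestenes–Stiefel (HS) methods are known to converge R-linearly, for instance those of Yuan and Lu [13] and Zhou [14].

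Malik et al. [10] introduced the HTHP method, in which the HS and PRP denominators are replaced by
$$n_k=\max\{\mu\|d_{k-1}\|\|r_{k-1}\|,\ d_{k-1}^Tr_{k-1},\ \|g_{k-1}\|^2\},\qquad\mu>0.\tag{1.2}$$
We call the first entry the *safeguard*. It bounds the angle between $d_k$ and $-g_k$, which yields global convergence, but it destroys conjugacy whenever it acts. No rate is given in [10]. For exact line searches, the sharp estimate based on the angle alone [9, Theorem 5.1] gives $T=O(\kappa/\mu^2)$.

This leads us to ask whether the safeguard slows the method down or speeds it up, and by how much. Let $\mathcal T(\mu,\kappa)$ be the supremum of $T$ over all dimensions, all $f\in C^2$, and all runs of HTHP with exact line search that converge to a minimizer whose Hessian is positive definite with condition number at most $\kappa$. Throughout, $c$ and $C$ denote positive absolute constants. Our contributions are the following.

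(1) For $0<\mu\le1/2$ and $\kappa\ge2$,
$$c\min\{\kappa,\ \mu\kappa+\mu^{-2}\}\ \le\ \mathcal T(\mu,\kappa)\ \le\ C\min\{\kappa,\ \mu\kappa+\mu^{-5/2}\}.\tag{1.3}$$
In particular, $\mathcal T(\mu,\kappa)=\Theta(\mu\kappa)$ for $\kappa\ge\mu^{-7/2}$.

(2) Consequently, $c\kappa^{2/3}\le\inf_{0<\mu\le1/2}\mathcal T(\mu,\kappa)\le C\kappa^{5/7}$. We know of no earlier $o(\kappa)$ bound on nonquadratic functions for a PRP or HS type method that uses neither restarts nor steps of another method.

(3) The upper bound also holds under (1.1) when $\sigma$ is below a threshold that depends on the problem and on the parameters of the method.

The functions in the lower bound are smooth, and they are quadratic outside a small ball around the starting point. They need not be convex inside that ball. The two sides of (1.3) do not match when $\mu^{-2}\ll\kappa\ll\mu^{-7/2}$.

Section 2 reformulates the method on quadratics. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the two applications considered in [10], and Section 6 concludes.

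## 2. Formulation and algorithm

The HTHP method takes $d_0=-g_0$ and
$$d_k=-g_k+\Big(\frac{g_k^Tr_{k-1}}{n_k}-\frac{\|r_{k-1}\|^2g_k^Td_{k-1}}{n_k^2}\Big)d_{k-1}+c_k\frac{g_k^Td_{k-1}}{n_k}r_{k-1},\tag{2.1}$$
where $0\le c_k\le\bar c<1$. The rule for $c_k$ will not matter. By [10, Lemma 1 and the proof of Theorem 1], every line search gives
$$g_k^Td_k\le-\big(1-\tfrac14(1+\bar c)^2\big)\|g_k\|^2,\qquad\|d_k\|\le\big(1+\tfrac{1+\bar c}\mu+\tfrac1{\mu^2}\big)\|g_k\|.\tag{2.2}$$

An unrestarted run reaches the neighborhood of a minimizer with an inherited direction. We therefore define an *orbit* to be a run of (2.1) with exact line search on $\frac12x^TAx$, with $A$ positive definite, from any pair $(x_0,d_0)$ such that $g_0^Td_0=-\|g_0\|^2$.

Along an orbit, $g_k^Td_{k-1}=0$ and $d_{k-1}^Tr_{k-1}=\|g_{k-1}\|^2$. Hence $d_k=-g_k+(g_k^Tr_{k-1}/n_k)d_{k-1}$, and $\|d_k\|^2\le(1+\mu^{-2})\|g_k\|^2$ for $k\ge1$. Put
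$$m_k=\|g_k\|^{-2},\quad q_k=-m_kd_k,\quad D_k=\alpha_k/m_k,\quad t_k=\|q_k\|^2,\quad e_k=-g_k^Tg_{k-1}.$$
The algorithm becomes
$$q_k=\gamma_kq_{k-1}+m_kg_k,\qquad g_{k+1}=g_k-D_kAq_k,\tag{2.3}$$
$$g_k^Tq_k=1,\qquad g_{k+1}^Tq_k=0,\tag{2.4}$$
$$\gamma_k=\theta_k(1+m_ke_k),\qquad\theta_k=\min\Big\{1,\frac1{\mu\sqrt{t_{k-1}}\,\|r_{k-1}\|}\Big\}.\tag{2.5}$$
Conversely, sequences that satisfy (2.3)–(2.5) with $m_k,D_k>0$ form an orbit.

Equations (2.3) and (2.4) alone imply $m_k=\|g_k\|^{-2}$ and
$$t_k=\gamma_k^2t_{k-1}+m_k,\qquad e_{k+1}=\frac{\gamma_kD_k}{m_kD_{k-1}}(1+m_ke_k-\gamma_k).\tag{2.6}$$
For the second identity, note that $m_ke_{k+1}=\gamma_kg_{k+1}^Tq_{k-1}=-\gamma_kD_kq_k^TAq_{k-1}$, and substitute $Aq_{k-1}=(g_{k-1}-g_k)/D_{k-1}$.

By (2.5), $e_{k+1}$ is a nonnegative multiple of $\theta_k(1-\theta_k)$. After discarding the first two steps of an orbit, we may thus assume
$$e_k\ge0,\qquad\gamma_k\ge\theta_k>0.\tag{2.7}$$

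## 3. Convergence result

This section proves the upper bound under the assumption below.

**Assumption 1.** *The function $f$ is $C^2$ near $x^*$, $\nabla f(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$. Moreover, $0<\mu\le1$.*

We first study orbits that satisfy (2.7). Their iterates do not change when $A$ and $d_0$ are scaled together, so we take the spectrum of $A$ in $[1,\kappa]$. Let $F_k=x_k^TAx_k$. Since $r_k^TA^{-1}r_k=D_k$ and $e_{k+1}\ge0$,
$$F_k-F_{k+1}=D_k,\qquad F_k\le\|g_k\|^2\le\|r_k\|^2\le\kappa D_k.\tag{3.1}$$
Define
$$v_k=\frac{q_k}{\sqrt{t_k}},\quad w_k=A^{-1}v_k,\quad\ell_k=D_k\sqrt{t_k},\quad b_k=\frac{m_k}{\sqrt{t_k}},\quad s_k=\gamma_k\sqrt{\frac{t_{k-1}}{t_k}}.$$
Then $\|v_k\|=1$ and
$$x_{k+1}=x_k-\ell_kv_k,\qquad w_k=s_kw_{k-1}+b_kx_k.\tag{3.2}$$
From $t_k/m_k\le2\mu^{-2}$, (3.1) and $F_k\le\|g_k\|\|x_k\|$, we obtain
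$$1-s_k^2=\frac{m_k}{t_k}\ge\frac{\mu^2}2,\quad b_k\ge\frac\mu{\sqrt{2\kappa D_k}},\quad\kappa\ell_kb_k\ge1,\quad\ell_k\le\frac{\sqrt2D_k}{\mu F_k}\|x_k\|.\tag{3.3}$$

The first lemma provides a second decreasing quantity. It is modeled on the classical integrals of the geodesic flow on an ellipsoid [11]. In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$, set
$$\Omega(x,w)=\sum_{i<j}(\lambda_i+\lambda_j)(x^iw^j-x^jw^i)^2,\quad E_k=x_k^TA^{-1}x_k,\quad H_k=E_k+\Omega(x_k,w_k).$$

**Lemma 1.** *We have $F_k\|w_k\|^2\le H_k\le3F_k$ and*
$$E_{k+1}\le H_{k+1}\le s_{k+1}^2H_k+(1-s_{k+1}^2)E_{k+1}\le H_k.\tag{3.4}$$

*Proof.* For a diagonal matrix $B$,
$$\sum_{i<j}(B_{ii}+B_{jj})(x^iy^j-x^jy^i)^2=(x^TBx)\|y\|^2+\|x\|^2y^TBy-2(x^TBy)(x^Ty).$$
Let $v=Aw$ be a unit vector. Applying this identity with $(B,y)=(A,w)$ and $(A^{-1},v)$ gives
$$x^TA^{-1}x+\Omega(x,w)=(x^TAx)\|w\|^2+\sum_{i<j}(\lambda_i^{-1}+\lambda_j^{-1})(x^iv^j-x^jv^i)^2.$$
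The last sum lies in $[0,2\|x\|^2]$ and $\|w\|\le1$, which proves the first claim.

That sum does not change when $x$ moves along $v$. Hence $E_{k+1}+\Omega(x_{k+1},w_k)\le H_k$. By (3.2), $\Omega(x_{k+1},w_{k+1})=s_{k+1}^2\Omega(x_{k+1},w_k)$, and (3.4) follows. □

The next lemma is the source of the gain $1/\mu$. Fix an index $a$ and put $B_a=0$. For $k>a$, define
$$B_k=s_kB_{k-1}+b_k,\qquad X_k=\kappa\ell_kB_k,\qquad\Phi_k=\log\min\{t_k,B_k^2\}.$$

**Lemma 2.** *We have $X_k\ge1$ for $k>a$. For $k\ge a+2$,*
$$1/X_k\le\mu^2X_{k-1}+\Phi_k-\Phi_{k-1}.$$

*Proof.* By (3.3), $X_k\ge B_k/b_k\ge1$. Let $\tau=\gamma_k^2t_{k-1}=s_k^2t_k$ and $\Phi'=\log\min\{\tau,B_{k-1}^2\}$.

If $\Phi'<\Phi_{k-1}$, then $\Phi'=\log\tau$ and $\gamma_k<1$. In this case (2.5), (2.7) and (3.1) give $1/\tau\le\mu^2\kappa D_{k-1}$, so
$$\Phi_{k-1}-\Phi'\le\min\{t_{k-1},B_{k-1}^2\}/\tau\le\sqrt{t_{k-1}}B_{k-1}/\tau\le\mu^2X_{k-1}.$$
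Otherwise the bound $\Phi_{k-1}-\Phi'\le\mu^2X_{k-1}$ is trivial.

It remains to show that $\Phi_k-\Phi'\ge b_k/B_k$. We have
$$B_k/\sqrt{t_k}=s_k^2\,B_{k-1}/\sqrt\tau+(1-s_k^2).$$
If $B_{k-1}\ge\sqrt\tau$, then $B_k\ge\sqrt{t_k}$, and
$$\Phi_k-\Phi'=-\log s_k^2\ge1-s_k^2=b_k/\sqrt{t_k}\ge b_k/B_k.$$
Otherwise $B_{k-1}/\sqrt\tau\le B_k/\sqrt{t_k}\le1$. Then $B_{k-1}^2\le s_kB_{k-1}B_k=(B_k-b_k)B_k$, and $\Phi_k-\Phi'=\log(B_k^2/B_{k-1}^2)\ge b_k/B_k$. □

**Lemma 3.** *Let $\kappa\ge\mu^{-7/2}$. If $F_N\ge F_0/2$ and $H_N\ge H_0/2$, then $N\le C\mu\kappa$.*

*Proof.* Scale the orbit so that $F_0=1$. Then $\sum_{k<N}D_k\le1/2$. Cut $\{0,\dots,N-1\}$ into consecutive blocks, closing a block as soon as its sum of $D_k$ exceeds $\mu/100$. There are at most $51/\mu$ blocks.

Consider a block $\{a,\dots,a'\}$ and put $R=\|x_a\|$. By (3.3), $\ell_k\le3D_k\|x_k\|/\mu$. Hence, for $j,k$ in the block,
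$$\|x_k-x_a\|\le(e^{0.03}-1)R\le R/20,\qquad x_j^Tx_k\ge\tfrac34R^2.\tag{3.5}$$
We count the indices $k$ with $a<k\le a'$.

If $R^2<H_0/4$, then $E_k\le\|x_k\|^2\le0.3H_0$. By (3.3) and (3.4), $H_{k-1}-H_k\ge\mu^2H_0/10$. Such blocks contribute at most $5\mu^{-2}$ indices in total.

Now let $R^2\ge H_0/4$. Lemma 1 gives $\|w_k\|\le3R$ throughout the block. By (3.2),
$$w_k=S_kw_a+B_k\bar x_k,\qquad S_k=\prod_{a<j\le k}s_j,$$
where $\bar x_k$ is a convex combination of $x_{a+1},\dots,x_k$. Since $\|\bar x_k\|\ge0.95R$, we have $B_k<7$.

Call $k$ *early* if $\sum_{a<j\le k}b_j\le14$, *late* if $\prod_{k<j\le a'}s_j^2>1/2$, and *middle* if it is neither.

*Early and late indices.* In one block, their $b_k$ sum to at most $14+\sqrt2B_{a'}\le24$. By (3.3) and Hölder's inequality, their number over all blocks is at most
$$\Big(\sum D_k^{-1/2}\Big)^{2/3}\Big(\sum D_k\Big)^{1/3}\le C\mu^{-4/3}\kappa^{1/3}.$$

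*Middle indices.* If $k<a'$ is not early, then $B_k\ge S_k\sum_{a<j\le k}b_j\ge14S_k$. By (3.5),
$$E_k-E_{k+1}=\ell_k(x_k+x_{k+1})^Tw_k\ge\ell_kR^2\big(\tfrac32B_k-6.3S_k\big)\ge\frac{H_0X_k}{4\kappa}.$$
The middle indices of the block, if any, form an interval $[k_1,k_2]$ with $k_2<a'$. We have $E_j\le E_{k_2+1}$ for $k_2<j\le a'$. Since $k_2$ is not late, iterating (3.4) gives
$$H_{a'}-E_{k_2+1}\le\tfrac12(H_{k_2}-E_{k_2+1})\le\tfrac12(H_{k_1}-E_{k_2+1}).$$
Therefore
$$H_{k_1}-H_{a'}\ge\tfrac12(E_{k_1}-E_{k_2+1})\ge\frac{H_0}{8\kappa}\sum_{k=k_1}^{k_2}X_k.$$
Summing over the blocks, we get $\sum_{\rm middle}X_k\le4\kappa$.

Next, $\Phi_{k_2}\le\log49$ and $\Phi_{k_1}\ge\log b_{k_1}^2\ge\log(\mu^2/\kappa)\ge-2\log\kappa$. Lemma 2 and $\mu^{-3}\le\kappa^{6/7}$ yield
$$\sum_{\rm middle}\frac1{X_k}\le4\mu^2\kappa+\frac{51}\mu(5+2\log\kappa)\le C\mu^2\kappa.$$
By the Cauchy–Schwarz inequality, there are at most $C\mu\kappa$ middle indices.

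Altogether, $N\le C(\mu^{-2}+\mu^{-4/3}\kappa^{1/3}+\mu\kappa)$. Each term in parentheses is at most $\mu\kappa$ when $\kappa\ge\mu^{-7/2}$. □

We can now prove the upper bound. Put $M=\min\{\kappa,\mu\kappa+\mu^{-5/2}\}$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Every orbit satisfies $F_k\le C\kappa e^{-k/(CM)}F_0$.*

*(ii) There is $\sigma_0>0$, depending on $f$, $x^*$, $\mu$ and $\bar c$, such that every run of HTHP that converges to $x^*$ has $T\le CM$, provided the line search is exact or satisfies (1.1) with $\sigma\le\sigma_0$.*

*Proof.* (i) Discard two steps. By (3.1), $F_{k+1}\le(1-1/\kappa)F_k$. Next, apply Lemma 3 with $\max\{\kappa,\mu^{-7/2}\}$ in place of $\kappa$. It shows that the nonincreasing product $F_kH_k$ is halved within every $C(\mu\kappa+\mu^{-5/2})$ steps. The claim follows because $F_k^2/\kappa^2\le F_kH_k\le3F_k^2$.

(ii) With the constant of (i), fix $K$ such that
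$$C\kappa e^{-(K-1)/(CM)}<\vartheta:=e^{-K/(2CM)}.$$
It suffices to find $\sigma_0$ such that every run in question satisfies
$$f(x_{k+K})-f(x^*)\le\vartheta\,(f(x_k)-f(x^*))\tag{3.6}$$
for all large $k$.

Suppose that there is no such $\sigma_0$. Then for each $j$ there is a run with decreasing values and $|g_{k+1}^Td_k|\le|g_k^Td_k|/j$ that violates (3.6) at an index $k_j$, with $\|x_k-x^*\|\le1/j$ for all $k\ge k_j$.

For $k_j\le k\le k_j+K$, divide $x_k-x^*$, $g_k$ and $d_k$ by $(f(x_{k_j})-f(x^*))^{1/2}$. By monotonicity, the failure of (3.6), and (2.2), the norms of these vectors are bounded above and away from zero. Hence the vectors and the stepsizes converge along a subsequence.

Index the limit by $0,\dots,K$. It satisfies $g_k=Ax_k\ne0$, $g_{k+1}^Td_k=0$ and $d_k=-g_k+(g_k^Tr_{k-1}/n_k)d_{k-1}$. From index $1$ on, it is therefore an orbit. But $F_K\ge\vartheta F_0\ge\vartheta F_1$, which contradicts (i). □

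## 4. Worst-case examples

We first show that it is enough to construct slow orbits.

**Lemma 4.** *For every infinite orbit there is $f\in C^\infty$, equal to $\frac12x^TAx$ outside a small ball away from the origin, on which HTHP with exact line search and the standard start $d_0=-g_0$ follows a tail of that orbit.*

*Proof.* Assume (2.7). Write $u=d_0/\|d_0\|$ and $d_1=-g_1+hu$. Then $h>0$. Also $h<\|g_1\|/\mu$, because $r_0$ is not parallel to $g_1$. We can thus choose $\tau>0$ with
$$h=\|g_1\|^2\big/\max\big\{\tau,\ \mu\sqrt{\tau^2+\|g_1\|^2}\big\}.$$
Let $\tilde x=x_1-\tau u/(u^TAu)$. The vector $y=-\tau u-A\tilde x$ is orthogonal to $u$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put
$$f(x)=\tfrac12x^TAx+\chi((x-\tilde x)/\epsilon)\,y^T(x-\tilde x).$$

Started at $\tilde x$, the method takes the direction $\tau u$, along which $f$ equals the quadratic. It reaches $x_1$, and (2.1) produces $d_1$. For small $\epsilon$, both $f$ and the quadratic exceed $f(x_1)$ on the support of the perturbation. All later steps are therefore unchanged. □

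### 4.1. Two orbits in low dimension

**Example 1.** This is a spiral of the kind found in [2]. Given $\Lambda\ge2$, define $\beta$ and $\varphi\in(0,\pi/4)$ by
$$1/\beta=1+8\Lambda/(\Lambda-1)^2,\qquad\cos2\varphi=\beta.$$
Put $\zeta_\pm=\pm\sqrt\beta e^{i\varphi}$. In $\mathbb C^2=\mathbb R^4$, take
$$A=\operatorname{diag}(|1-\zeta_\pm|^2),\qquad g_k=(\zeta_\pm^k),\qquad d_k=-\big(\zeta_\pm^k/(1-\bar\zeta_\pm)\big).$$
The condition number is $\Lambda$. Substitution gives $g_{k+1}=g_k+Ad_k$, $d_k=-g_k+\beta d_{k-1}$ and $g_{k+1}^Tg_k=0$. Also $g_{k+1}^Td_k=0$, since $\operatorname{Re}\zeta_+^2=|\zeta_+|^4$. Thus $\beta$ is the PRP parameter.

Since $\|d\|\|Ad\|\le\sqrt\Lambda\,d^TAd$, the safeguard does not act when $\Lambda\le\mu^{-2}$. We then have an orbit with $T=2/\log(1/\beta)\ge\Lambda/16$.

**Remark 1.** Lemma 4 and Example 1 also apply with $\mu=0$. Without the safeguard, the worst-case time constant is therefore at least $\kappa/16$ for $\kappa\geq2$.

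**Example 2.** This is the zigzag of [1] with momentum. Given $\rho\in(0,1)$, use the intermediate value theorem to choose $s\in(0,1)$ with
$$\mu s\sqrt{1+2s\rho+\rho^2}=(\rho+s)\sqrt{1-s^2}.$$
Take $A=\operatorname{diag}((1-\rho)(1-s),(1+\rho)(1+s))$ and
$$g_k=\rho^k\big(\sqrt{1-s},\,(-1)^k\sqrt{1+s}\big),\qquad d_k=-\rho^k\Big(\frac1{\sqrt{1-s}},\frac{(-1)^k}{\sqrt{1+s}}\Big).$$
Then $g_{k+1}=g_k+Ad_k$, $g_{k+1}^Td_k=0$ and $d_k=-g_k+s\rho d_{k-1}$. The choice of $s$ gives $n_1=\mu\|d_0\|\|r_0\|=2(\rho+s)/s$, so $g_1^Tr_0/n_1=s\rho$. The same holds at every step, and this is an orbit.

For $\mu\le1$, we have $\mu s\le\sqrt{1-s^2}$ and hence $1-s^2\ge\mu^2/2$. The condition number is thus at most $16/(\mu^2(1-\rho))$. If $\kappa\ge32\mu^{-2}$, the choice $1-\rho=16/(\mu^2\kappa)$ gives $T\ge\mu^2\kappa/32$.

### 4.2. An orbit with a long period

Example 2 falls short of $\mu\kappa$ by a factor $\mu$. We recover this factor with an orbit in which the safeguard acts only once in a period of length about $1/\mu$. The orbit resembles the cycles of restarted CG studied by Forsythe [6]. To construct it, we read (2.3) as a Stieltjes string [7] with masses $m_k$ and lengths $D_k$.

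**Proposition 1.** *There are absolute constants $\mu_0,C_0>0$ with the following property. For $\mu\le\mu_0$ and $\kappa\ge C_0\mu^{-2}$, some orbit in dimension $O(1/\mu)$ has condition number at most $\kappa$ and $T\ge c\mu\kappa$.*

*Proof.* Let $R=10^4$, $\gamma\in[0.997,0.998]$ and $\rho\in[0.9999,1)$. We use a large absolute constant $\Delta$ and a large integer $L$. The constants in $O(\cdot)$ do not depend on $\Delta,L,\gamma,\rho$. Limits and $o(1)$ refer to $L\to\infty$ and are uniform in $\gamma,\rho$. The value of $\mu$ is matched in Step 6.

*Step 1: A weighted path.* For $0\le i\le L$, let $Y_i=\cos^2(i\pi/2L)$. Let $\varepsilon_0=\varepsilon_L=\frac12$, and $\varepsilon_i=1$ otherwise. With $i_0=\lfloor\sqrt L/100\rfloor$, put
$$\phi(Y)=80(Y-Y_{i_0})(Y-Y_{L-1}),\qquad a_i=(-1)^i\varepsilon_i\phi(Y_i)/L.$$
Write $a_i=\omega_i\nu_i$, where $\omega_i\ge0$, $\nu_0=1$, and $\nu_i=\pm\frac1{10}$ for $i\ge1$. Then $\omega_0\sim\pi^2/(1000L^2)$, and $\omega_i=O(1/L)$ vanishes only for $i=i_0$ and $i=L-1$. Riemann sums give
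$$\sum\omega_i\to100,\qquad\sum\omega_i\nu_i^2\to1,\qquad\sum\omega_i\nu_i^2Y_i\to\tfrac12.$$

Split the mass $\omega_i\nu_i^2$ equally between the points $\pm\sqrt{Y_i}$, which coincide for $i=L$. This gives a symmetric measure on $p=2L-3$ points. We use two standard facts about Jacobi matrices (see [5]):

- After normalization, this measure is the spectral measure, at the first coordinate, of a $p\times p$ symmetric tridiagonal matrix $J$ with zero diagonal and positive off-diagonal entries.
- If $U$ is a unit eigenvector of $J$ for the eigenvalue $X$, then $U_0U_{p-1}$ is a fixed multiple of $1/P'(X)$, where $P$ is the characteristic polynomial.

Let $J\psi=\psi$ with $\psi>0$ and $\psi_0^{-2}=\sum\omega_i\nu_i^2$. Put $l=U_0/\psi_0$ and $l'=U_{p-1}/\psi_{p-1}$. At $X=\pm\sqrt{Y_i}$ we have
$$(l'^2,\ ll',\ l^2)=\tfrac12\omega_i(1,\nu_i,\nu_i^2),\tag{4.1}$$
without the factor $\frac12$ when $i=L$. Indeed, the value of $l^2$ holds by construction. The nodes are the Chebyshev points $\cos(i\pi/2L)$, $0\le i\le2L$, with the four zeros of $\phi(X^2)$ removed. So $1/P'(X)$ is proportional to $(-1)^i\phi(X^2)$, halved at $X=\pm1$. This gives $ll'$ up to a constant, which is fixed by $l=l'$ at $X=1$. The value of $l'^2$ follows.

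Put $M_k=\psi_k^2$, and $h_k=1/(J_{k,k+1}\psi_k\psi_{k+1})$ for $0\le k\le p-2$. The matrix $\mathcal L=\operatorname{diag}(\psi)(I-J)\operatorname{diag}(\psi)$ is the Laplacian of a path with resistances $h_k$. Moreover $M_k=1/h_{k-1}+1/h_k$, with one term omitted at each end.

By (4.1) and $J_{01}^2=M_0/M_1$,
$$h_0=\frac1{M_0}\to1,\quad h_{p-2}=\frac1{M_{p-1}}\to100,\quad\frac{M_1}{M_0}\to2,\quad\sum_{k\text{ even}}M_k=\sum_{k\text{ odd}}M_k=\frac1{\omega_0}.\tag{4.2}$$
For large $L$, the spectral formula for the resistance between the two ends gives
$$\sum_{k=0}^{p-2} h_k=\sum_{X\ne1}\frac{(l-l')^2}{1-X}=\sum_{i\ge1}\frac{\omega_i(1-\nu_i)^2}{1-Y_i}\le\frac{968}L\sum_{i\ge1}\Big(|Y_i-Y_{L-1}|+\frac{\pi^2i_0^2}{4i^2}\Big)<485.$$
At interior sites, $1/M_k\le(h_{k-1}+h_k)/4$. No even interior site meets the last edge. Hence
$$1/M_k<122\quad(k\text{ odd}),\qquad1/M_k<97\quad(k\text{ even},\ k<p-1).\tag{4.3}$$

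*Step 2: The nearest node dominates.* Let $Y\in\mathbb R$, and let $Y_k$ be a node nearest to $Y$. We claim that
$$\sum_{i\ne k}\frac{\omega_i\nu_i^j}{Y-Y_i}=O(1),\qquad j=0,1,2.\tag{4.4}$$

We have $|Y-Y_i|\ge|Y_k-Y_i|/2$. The term $i=0$, if present, is $O(1)$. Up to that term and a constant factor, the numerators are $\varepsilon_i|\phi(Y_i)|/L$ or $(-1)^i\varepsilon_i\phi(Y_i)/L$. Since $\phi$ is Lipschitz on $[0,1]$, replacing $\phi(Y_i)$ by $\phi(Y_k)$ costs $O(1)$. Also $\phi(Y_k)=O((k'+1)/L)$, where $k'=\min\{k,L-k\}$. It thus suffices to show that
$$\sum_{i\ne k}\frac{(\pm1)^i\varepsilon_i}{Y-Y_i}=O\Big(\frac{L^2}{k'+1}\Big).$$

By symmetry, let $k\le L/2$. Then $|Y_k-Y_i|$ is comparable to $|k^2-i^2|/L^2$, which settles the case $k=0$. Let $k\ge1$. The alternating sum is bounded by its first term on each side of $k$.

In the other sum, $|Y-Y_k|=O(k/L^2)$. Replacing $Y$ by $Y_k$ therefore costs
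$$O\Big(kL^2\sum_{i\ne k}(k^2-i^2)^{-2}\Big)=O(L^2/k).$$
Finally, summing the identity
$$\frac{\sin(k\pi/L)}{Y_k-Y_i}=-\cot\frac{(k-i)\pi}{2L}-\cot\frac{(k+i)\pi}{2L}$$
gives $\sum_{i\ne k}\varepsilon_i/(Y_k-Y_i)=\cos(k\pi/L)/\sin^2(k\pi/L)=O(L^2/k^2)$. This proves (4.4).

*Step 3: The coefficients and the spectrum.* Let $\hat m_k=M_k$ for even $k$ and $\hat m_k=RM_k$ for odd $k$. Put $h_{p-1}=\Delta$. Let $\eta$ be the smaller root of
$$\eta=1+\frac{\gamma(1-\gamma)\rho^2RM_1}{M_0^2\Delta}\,\eta^2.\tag{4.5}$$
For large $\Delta$, we have $1<\eta\le1.0001$ and $\Gamma:=\gamma\eta\le0.9981$. Define
$$\gamma_0=\gamma,\qquad\gamma_1=\eta,\qquad\gamma_k=1\quad(2\le k<p),$$
$$m_0=\hat m_0,\qquad D_0=h_0,\qquad m_k=\eta\hat m_k,\qquad D_k=h_k/\eta\quad(1\le k<p).$$
Extend these to $k\in\mathbb Z$ by $\gamma_{k+p}=\gamma_k$, $m_{k+p}=m_k/\rho^2$ and $D_{k+p}=\rho^2D_k$.

Consider the scalar form of (2.3):
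$$q_k=\gamma_kq_{k-1}+m_kg_k,\qquad g_{k+1}=g_k-zD_kq_k.\tag{4.6}$$
A nonzero solution has *multiplier* $\zeta$ if $g_{k+p}=\zeta\rho g_k$ and $q_{k+p}=\zeta q_k/\rho$. The multipliers are the eigenvalues of the map $(g_0,q_{-1})\mapsto(g_p/\rho,\rho q_{p-1})$, so their product is $\Gamma$.

Put $Y(z)=(1-z)(1-Rz)$ and
$$G_j(z)=(Rz-1)\sum_i\frac{\omega_i\nu_i^j}{Y(z)-Y_i}.$$
Eliminating the odd sites shows that the inverse of $J-\operatorname{diag}(1-z,1-Rz,1-z,\dots)$ agrees on the even sites with $(Rz-1)(Y(z)-J^2)^{-1}$. By (4.1), $G_2$, $G_1$ and $G_0$ are therefore the $(0,0)$, $(0,p-1)$ and $(p-1,p-1)$ entries of $(z\operatorname{diag}(\hat m)-\mathcal L)^{-1}$.

Prescribe $\gamma q_{-1}=\rho$ and $q_{p-1}=\eta u$. Then (4.6) says that $z\operatorname{diag}(\hat m)-\mathcal L$ maps $(g_0,\dots,g_{p-1})$ to $z(-\rho,0,\dots,0,u)$. Denote the solution by $(\tilde g,\tilde q)$. It satisfies
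$$\tilde g_0=zy,\qquad y:=uG_1-\rho G_2,\qquad\tilde g_p=z(uG_0-\rho G_1-u\Delta).$$
It has multiplier $\Gamma u$ exactly when
$$S(z,u):=G_0-\rho(u^{-1}+\Gamma u)G_1+\Gamma\rho^2G_2=\Delta.\tag{4.7}$$

Let $u=\pm1$. The $i$th term of $S$ has the coefficient $\omega_i(1-\rho u\nu_i)(1-\Gamma\rho u\nu_i)$, which is positive whenever $\omega_i>0$. The function $(Rz-1)/(Y(z)-Y_i)$ has one pole in $[0,1/R]$ and one in $[1,1+1/R]$. Both residues are positive, except that the pole $1/R$ is removable for $i=L$.

Thus $S(\cdot,u)$ has $p$ simple poles with positive residues, and it vanishes at infinity. So (4.7) has $p$ positive roots, and $\partial_zS<0$ at each of them. They lie below $2$ when $\Delta$ is large, because $S=O(1)$ for $z\ge2$.

At a root, the multipliers are $\Gamma u$ and $u$. The two signs of $u$ therefore give $2p$ distinct roots $\lambda$. Let $A$ be the diagonal matrix of these roots.

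*Step 4: The exact line search.* For each root $\lambda$, fix a real solution $(g_k(\lambda),q_k(\lambda))$ with multiplier $\pm1$. For real weights $\xi_\lambda$, write $\langle\cdot\rangle=\sum_\lambda\xi_\lambda(\cdot)$. Given $s\in\{0,1\}$, consider the $2p$ linear equations
$$\langle g_kq_k\rangle=s,\qquad\langle g_{k+1}q_k\rangle=0\qquad(0\le k<p)\tag{4.8}$$
for the $2p$ weights. Suppose that they hold. By periodicity they hold for all $k$, and $m_k\langle g_k^2\rangle=s$.

Let $(\tilde g,\tilde q)$ solve (4.6) at a point $z\ne0$ that is not a root. Put $W=g\tilde q-q\tilde g$ and
$$\mathcal E=\Big\langle\frac{W^2}{\lambda-z}\Big\rangle+\frac{\langle q^2\rangle\tilde g^2-s\tilde g\tilde q}z.$$
We follow $\mathcal E$ through the three operations that make up (4.6).

- The operation $q\mapsto\gamma_kq$ replaces $\mathcal E$ by $\gamma_k^2\mathcal E-s\gamma_k(1-\gamma_k)\tilde g_k\tilde q_{k-1}/z$.
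- The operation $q\mapsto q+m_kg$ preserves $W$. It adds $m_ks$ to $\langle q^2\rangle$ and $m_k\tilde g^2$ to $\tilde g\tilde q$, so it preserves $\mathcal E$.
- The update of $g$ subtracts $(\lambda-z)D_kq\tilde q$ from $W$. The first term of $\mathcal E$ changes by $D_k\tilde q_k\big(\langle q_k^2\rangle(\tilde g_k+\tilde g_{k+1})-s\tilde q_k\big)$, and the second by the opposite amount.

Suppose that $(\tilde g,\tilde q)$ has multiplier $\Gamma u$. One period then multiplies $\mathcal E$ by $\Gamma^2u^2$. With $\mathcal E$ evaluated at $(g_0,q_{-1})$, we obtain
$$\Gamma^2(u^2-1)\mathcal E=-sQ/z,\qquad Q=\eta^2\gamma(1-\gamma)\tilde g_0\tilde q_{-1}-\eta(\eta-1)\tilde g_1\tilde q_0.$$

At a root $\lambda$, we have $\partial_uS=\rho(1-\Gamma)G_1$. Step 5 shows that $uG_1$ and $Q$ are nonzero there and have the same sign. Hence (4.7) defines $u(z)$ near $\lambda$, and $(u^2)'(\lambda)$ has the sign of $Q$. Letting $z\to\lambda$, we get
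$$\xi_\lambda=\frac{sQ}{\lambda\Gamma^2(u^2)'(\lambda)W^2}.$$
Here $W\ne0$, because the two solutions at $\lambda$ have different multipliers.

The case $s=0$ shows that (4.8) is nonsingular. The case $s=1$ then provides positive weights. The vectors $g_k=(\sqrt{\xi_\lambda}\,g_k(\lambda))_\lambda$ and $q_k=(\sqrt{\xi_\lambda}\,q_k(\lambda))_\lambda$ satisfy (2.3) and (2.4).

*Step 5: The signs and the condition number.* At a root $\lambda$, let $Y_i$ be a node nearest to $Y(\lambda)$. Put $\nu=u\nu_i$, and let $\tau$ be the $i$th term of $G_0(\lambda)$. By (4.4), $G_j=\nu_i^j\tau+O(1)$. Hence
$$\tau(1-\rho\nu)(1-\Gamma\rho\nu)=\Delta+O(1),\qquad y=\frac{\nu\Delta}{1-\Gamma\rho\nu}+O(1).\tag{4.9}$$
For large $\Delta$, this gives $\tau\ge\Delta/5$. Consequently $uG_1$ has the sign of $\nu$, and $Y(\lambda)=Y_i+O(1/L)$.

We have $\tilde q_0=M_0(\lambda y+\rho h_0)$ and $\tilde g_1=\lambda((1-\lambda)y-\rho h_0)$. By (4.5) and (4.9),
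$$\frac Q{\eta^2(1-\gamma)\rho\lambda}=y-\frac{\Gamma\rho}\Delta(\Psi-1)y^2+O(1)=\frac{\nu\Delta(1-\Gamma\rho\nu\Psi)}{(1-\Gamma\rho\nu)^2}+O(1),$$
where
$$\Psi=1+\frac{M_1}{M_0}R\lambda(1-\lambda)=1+\frac{M_1}{M_0}\big(1-\lambda-Y(\lambda)\big).$$

If $i\ge1$, then $|\nu|=\frac1{10}$ and $|\Psi|\le5+o(1)$. If $i=0$, then $|\nu|=1$ and $\lambda$ is within $o(1)$ of $0$ or of $1+1/R$. In that case $|\Psi|=|1-2\lambda|+o(1)\le1.0003$. In both cases $\Gamma\rho|\nu\Psi|\le0.999$. So $Q$ has the sign of $\nu$ once $\Delta$ is a large absolute constant, which we now fix.

We also need a lower bound on $\lambda$. Note that $1-Y(\lambda)\le(1+R)\lambda$. If $i\ge1$, then $1-Y(\lambda)\ge(1-Y_1)/2\ge1/(2L^2)$. If $i=0$ and $\lambda\le1/(2R)$, then (4.9) gives
$$\frac{\omega_0}{2(1+R)\lambda}\le\tau\le\frac{2\Delta}{(1-\rho)(1-\Gamma)}.$$
In every case, $\lambda\ge c(1-\rho)/L^2$. Therefore
$$\operatorname{cond}(A)\le CL^2/(1-\rho).\tag{4.10}$$

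*Step 6: The safeguard.* By (2.6), the $p$-periodic sequence $e_k/D_{k-1}$ obeys an affine recurrence with slopes $\gamma_k$. Since $\Gamma\ne1$, this recurrence has only one periodic solution. By (4.5), that solution is
$$e_0=0,\qquad e_1=(\eta-1)/m_1,\qquad e_k=0\quad(2\le k<p).$$
Thus (2.5) holds if $\theta_0=\gamma$ and $\theta_k=1$ for $1\le k<p$. The first condition means
$$\mu^{-2}=\gamma^2t_{-1}\|r_{-1}\|^2.\tag{4.11}$$

For the others, use $\|r_k\|^2=1/m_k+1/m_{k+1}+2e_{k+1}$. By (4.2) and (4.3), $\|r_{-1}\|^2\ge100.9$, while $\|r_k\|^2\le100.1$ for $0\le k\le p-2$. For these $k$, we also have $t_k\le t_{p-1}=t_{-1}/\rho^2$. Since $100.1<100.9\gamma^2\rho^2$, (4.11) implies $t_k\|r_k\|^2<\mu^{-2}$, as required.

We have thus constructed an orbit for the value of $\mu$ in (4.11). By (2.6) and (4.2),
$$\mu^{-2}=(1+o(1))\,\frac{1+R}{\omega_0}\cdot\frac{\gamma^2(100+\eta\rho^2)}{1-\Gamma^2\rho^2}.$$
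The last fraction is bounded above and below. It is at least $1.3$ times as large at $\gamma=0.998$ as at $\gamma=0.997$, for any values of $\eta\in[1,1.0001]$.

The right side of (4.11) is continuous in $\gamma$, and $\omega_0\sim\pi^2/(1000L^2)$. For fixed $\rho$, its ranges for consecutive large $L$ therefore overlap. So for each $\rho$, every $\mu$ below an absolute constant $\mu_0$ is attained, with $c/\mu\le L\le C/\mu$.

By (4.10), $\operatorname{cond}(A)\le C_1/(\mu^2(1-\rho))$ for an absolute constant $C_1$. For $\kappa\ge10^4C_1\mu^{-2}$, take $1-\rho=C_1/(\mu^2\kappa)$. Since $\|x_{k+p}\|=\rho\|x_k\|$, we get $T=p/\log(1/\rho)\ge c\mu\kappa$. □

**Theorem 2.** *The bounds (1.3) hold for $0<\mu\le1/2$ and $\kappa\ge2$. In particular, $\mathcal T(\mu,\kappa)=\Theta(\mu\kappa)$ for $\kappa\ge\mu^{-7/2}$, and*
$$c\kappa^{2/3}\le\inf_{0<\mu\le1/2}\mathcal T(\mu,\kappa)\le C\kappa^{5/7}.$$

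*Proof.* The upper bound is Theorem 1. For the lower bound, Lemma 4 allows us to use orbits. Example 1 gives $\mathcal T\ge\min\{\kappa,\mu^{-2}\}/16$, so it remains to show that $\mathcal T\ge c\mu\kappa$.

We may assume $C_0\ge32$. If $\kappa\le C_0\mu^{-2}$, Example 1 already suffices. Otherwise, use Proposition 1 when $\mu\le\mu_0$ and Example 2 when $\mu>\mu_0$.

The last claim follows from $\mu\kappa+\mu^{-2}\ge\kappa^{2/3}$ and from the choice $\mu=\frac12\kappa^{-2/7}$. □

## 5. Application to image restoration and portfolio selection

Both models in [10] fall under Theorem 1 when $0<\mu\le1$.

### 5.1. Image restoration

The restoration functional is a positively weighted sum of terms $\sqrt{1+(u_i-u_j)^2}$ over neighboring pixels. The pixels outside the noise set are held fixed. Suppose that at least one pixel is fixed. Since the grid is connected, the functional is coercive and its Hessian is bounded and positive definite everywhere.

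Under Wolfe line searches, a bounded level set and a Lipschitz gradient give $\liminf\|g_k\|=0$ [10, Theorem 1]. Since the values decrease, the iterates converge to the unique minimizer. For sufficiently small $\sigma$, Theorem 1(ii) then gives $T\le CM$ from every starting point, where $\kappa$ is the condition number at the restored image.

### 5.2. Portfolio selection

Let the covariance matrix be positive definite. Eliminating one weight by the budget constraint turns the minimum variance problem into a strictly convex quadratic. Finite termination is no longer guaranteed once the safeguard acts. Nevertheless, by Theorem 1(i), HTHP with exact line search reduces the excess variance by a factor $\epsilon\in(0,1/2]$ in $O(M\log(\kappa/\epsilon))$ iterations. Here $\kappa$ is the condition number of the reduced problem.

## 6. Conclusions

With exact line search, the safeguard of HTHP lowers the worst-case local time constant to the exact order $\mu\kappa$, provided $\mu\le1/2$ and $\kappa\ge\mu^{-7/2}$. Tuning $\mu$ to the condition number gives $O(\kappa^{5/7})$ without restarts. No $\mu\in(0,1/2]$ improves on the order $\kappa^{2/3}$, so the order $\sqrt\kappa$ of linear CG is out of reach. We have not determined the exact order for $\mu^{-2}\ll\kappa\ll\mu^{-7/2}$, nor an explicit value of the line search tolerance $\sigma_0$.
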